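# Optimal efficiency of super greedy algorithms under the one-sided restricted isometry property and for arbitrary dictionaries

Claude

*Autonomous unpublished manuscript*

## Abstract

A super greedy algorithm selects $s$ atoms at a time in order to save iterations. The known guarantees of a saving rely on incoherence or on the upper half of the restricted isometry property (RIP). We determine the saving that is possible without these assumptions. Let the dictionary have $N$ atoms and put $L=\ln N/\ln s$. Under the lower half of the RIP alone, a randomized super greedy algorithm (RSGA) achieves the Lebesgue-type inequality $\|r_m\|\le\max\{4\sigma_n(f),\varepsilon\|f\|\}$ in a number of iterations of order

$$\min\{n,\ n/s+n^{1/3}(L\ln(1/\varepsilon))^{2/3}\}.$$

For $N\ge\max\{s^2,n^4\}$, no selection rule has a better order, and every deterministic rule needs order $n$ iterations. We also find the exact order on the convex hull of an arbitrary dictionary in Banach spaces with power-type smoothness. The same algorithm attains it.

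**Keywords:** Super greedy algorithm; Restricted isometry property; Lebesgue-type inequality; $m$-term approximation; Randomized algorithm; Lower bound

## 1 Introduction

Sparse approximation from a large dictionary is a basic task in signal processing, learning and numerical analysis. The orthogonal greedy algorithm (OGA) is a standard method for it, see [1, 2]. Each of its iterations scans the whole dictionary and gains one atom.

The orthogonal super greedy algorithm (OSGA) takes the $s$ best correlated atoms from each scan, see [3–8]. The aim is to keep the accuracy of OGA with $s$ times fewer scans. The difficulty is that these $s$ atoms may all explain the same part of the residual. Existing results exclude this by assumptions on the dictionary which OGA itself does not need. We ask how many iterations can be saved when these assumptions are dropped and the $s$ atoms are chosen in the best possible way.

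In Sect. 2, we introduce the RSGA. It takes the best correlated atom and samples the other $s-1$ from a distribution learned from the previous scans. We prove a Lebesgue-type inequality under the one-sided RIP, with a remainder that decays faster than geometrically. We then obtain the rate of convergence for arbitrary finite dictionaries.

In Sect. 3, we show that both results are optimal up to constant factors, jointly in the sparsity, the accuracy, $s$ and $N$. We also show that randomization is necessary for any saving beyond a constant factor.

## 2 Error performance of the RSGA

Let $X$ be a real Banach space with modulus of smoothness at most $\gamma u^q$, where $1<q\le2$. This means that

$$\|x+uy\|+\|x-uy\|\le2+2\gamma u^q,\qquad\|x\|=\|y\|=1,\quad u\ge0.\tag{2.1}$$

Put $p:=q/(q-1)\ge2$. A Hilbert space satisfies (2.1) with $p=q=2$ and $\gamma=1/2$. Let $F_x$ be the norming functional of $x\ne0$, and let $F_0:=0$. In a Hilbert space, $F_x(y)=\langle x,y\rangle/\|x\|$.

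A dictionary is a family $\mathcal D=(\phi_i)_{i=1}^N$ of unit vectors, called atoms. We write $\Sigma_n$ for the set of linear combinations of at most $n$ atoms, and $\sigma_n(f):=\operatorname{dist}(f,\Sigma_n)$. Throughout,

$$2\le s\le N,\qquad L:=\frac{\ln N}{\ln s}.$$

For a set $\Gamma$ of indices, let $V_\Gamma$ be the span of the corresponding atoms. Let $r_\Gamma$ be the residual of a best approximation to the target $f$ from $V_\Gamma$, and put $F_\Gamma:=F_{r_\Gamma}$.

---

**Algorithm 1** Randomized Super Greedy Algorithm (RSGA($s$))

The algorithm keeps an ordered list of selected indices, initially empty. The *error* is the distance from $f$ to the span of the listed atoms. The algorithm stops if the error is zero.

The run is divided into *stages*. A stage that starts with error $\Delta$ ends after the first iteration that brings the error down to at most $\Delta/2$. Until then it runs *epochs* with parameters $T=1,2,4,\dots$. An epoch sets $\eta:=(\ln N)/T$ and $w_1(i):=1/N$, and performs the following iteration for $t=0,1,\dots,T$.

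**Step 1 (scan).** If $t=0$, let $\Gamma_t$ be the set of listed indices. If $t\ge1$, choose $J$ uniformly from $\{1,\dots,s-1\}$, and let $\Gamma_t$ be the set of indices in the list with its last $J$ entries ignored. Compute $a_t(i):=|F_{\Gamma_t}(\phi_i)|$ for all $i$.

**Step 2 (reweighting).** If $t\ge1$, put $\bar a_t:=(\sum_iw_t(i)a_t(i)^2)^{1/2}$ and
$$w_{t+1}(i):=w_t(i)\,\frac{1+\eta\,a_t(i)^2/\bar a_t^2}{1+\eta}.$$
If $\bar a_t=0$, keep the weights unchanged.

**Step 3 (selection).** Append an index maximizing $a_t$. Then append $s-1$ indices drawn independently from the probability vector $w_{t+1}$.

**Step 4 (projection).** Compute a best approximation to $f$ from the span of all listed atoms.

---

We denote by $r_m$ the residual after $m$ iterations in total. As in OSGA, an iteration uses one scan and adds at most $s$ atoms. In a Hilbert space, the intermediate residual in Step 1 is a by-product of Gram–Schmidt orthogonalization.

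Sampling with repeated reweighting goes back to Clarkson [12]. Step 2 has the form of the Soft-Bayes update [13]. Prefixes of a random sequence are used in a related way in parallel submodular maximization [14].

We say that a dictionary in a Hilbert space satisfies the *lower RIP* of order $k$ with constant $\delta\in(0,1)$ if

$$(1-\delta)\sum_{i\in U}c_i^2\le\Big\|\sum_{i\in U}c_i\phi_i\Big\|^2\qquad\text{whenever }|U|\le k.\tag{2.2}$$

The usual RIP also requires the upper bound with $1+\delta$. Condition (2.2) alone permits arbitrarily large groups of atoms with a common component.

Let us recall what is known. Zhang [9] and Cohen, Dahmen and DeVore [10] proved that OGA reaches the error $C\sigma_n(f)$ in $O(n)$ steps under the RIP. By a theorem of Temlyakov [11], condition (2.2) suffices for OGA if a logarithmic factor is allowed in the number of steps. For OSGA, Wei and Ye [8] obtained $\|r_{88n}\|\le8\sigma_n(f)$ under the RIP of order $(88s+1)n$ with constant $1/10$. Their number of iterations does not decrease with $s$. Xu [6] obtained $O(n/s)$ iterations for slowly decaying sparse signals and $s\le\sqrt n$, again under the two-sided RIP.

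Our main upper bound is the following.

**Theorem 2.1** *There is an absolute constant $C$ with the following property. Let $\mathcal D$ be a dictionary in a Hilbert space satisfying the lower RIP of order $n+ms$ with constant $\delta$, where $n\ge1$. Put $K:=n/(1-\delta)$, and let $0<\varepsilon\le1/2$ and $0<\xi<1$. If*

$$m\ge\frac C\xi\Big(\frac Ks+K^{1/3}\big(L\ln(1/\varepsilon)\big)^{2/3}\Big),$$

*then for every $f$, with probability at least $1-\xi$, RSGA($s$) gives*

$$\|r_m\|\le\max\{4\sigma_n(f),\ \varepsilon\|f\|\}.\tag{2.3}$$

*If instead $m\ge CK$, then $\|r_m\|\le4\sigma_n(f)$ for every outcome of the random choices.*

For fixed $\xi$ and $m$ above a constant multiple of $K/s+K^{1/3}L^{2/3}$, the remainder in (2.3) is thus

$$\exp\big(-c\,m^{3/2}/(L\sqrt K)\big)\|f\|.$$

As an example, fix $\delta,\varepsilon,\xi$, let $N$ be polynomial in $n$, and take $s\approx n^{2/3}$. Then $O(n^{1/3})$ iterations and $O(n)$ atoms suffice, and (2.2) is needed only to order $O(n)$.

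Sections 2.1–2.3 contain the proof. Section 2.4 treats arbitrary dictionaries. In the rest of Sect. 2, $C$ denotes constants depending only on $q$ and $\gamma$.

### 2.1 Preliminary

The functional $F_\Gamma$ vanishes on $V_\Gamma$, and hence $F_\Gamma(f)=\|r_\Gamma\|$, see [2, Chap. 6]. The next lemma is the standard error reduction estimate, summed along a chain of sets. Put $B:=4(4\gamma)^{p-1}$.

**Lemma 2.1** *Suppose that $\|r_{\Gamma_1}\|\le\Delta$ and $\Gamma_k\cup\{i_k\}\subset\Gamma_{k+1}$ for all $k$. Let $\chi(\Gamma):=1$ if $\|r_\Gamma\|>\Delta/2$, and $\chi(\Gamma):=0$ otherwise. Then*

$$\sum_k\chi(\Gamma_k)\,|F_{\Gamma_k}(\phi_{i_k})|^p\le B.$$

*Proof* Let $x,y$ be unit vectors with $a:=F_x(y)\ge0$. Since $\|x+uy\|\ge1+ua$, inequality (2.1) gives $\|x-uy\|\le1-ua+2\gamma u^q$. For $u=(a/(4\gamma))^{p-1}$, the right-hand side equals $1-2a^p/B$. Consequently,

$$\|r_\Gamma\|-\|r_{\Gamma\cup\{i\}}\|\ge\frac2B\|r_\Gamma\|\,|F_\Gamma(\phi_i)|^p\ge\frac\Delta B\,\chi(\Gamma)|F_\Gamma(\phi_i)|^p.$$

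Along the chain, the left-hand sides sum to at most $\Delta$. □

The factor $L$ comes from the following elementary inequality.

**Lemma 2.2** *Let $G>0$, $G_0:=Gs^{-1/p}$ and $\eta=(\ln N)/T$. Suppose that at most $T$ numbers $a_t\in[0,G]$ satisfy*

$$\sum_t\ln(1+\eta a_t^2/G_0^2)\le2\ln N.$$

*Then $\sum_ta_t\le4TG_0+6pLG$.*

*Proof* Put $x_t:=\eta a_t^2/G_0^2$ and divide the terms into three groups.

The terms with $x_t\le1$ satisfy $\sum x_t\le4\ln N$, that is, $\sum a_t^2\le4TG_0^2$. By the Cauchy–Schwarz inequality they contribute at most $2TG_0$.

There are at most $3\ln N$ terms with $1<x_t\le s^{1/(2p)}$. They contribute at most

$$3\ln N\cdot G_0\sqrt{s^{1/(2p)}/\eta}=3\sqrt{TG_0\cdot Gs^{-1/(2p)}\ln N}\le\tfrac32(TG_0+pLG).$$

Here we used $s^{1/(2p)}\ge(\ln s)/p$.

Finally, at most $4pL$ terms have $x_t>s^{1/(2p)}$. They contribute at most $4pLG$. □

### 2.2 Reduction of the residual

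We now estimate the length of one stage. No condition on the dictionary is needed.

**Proposition 2.1** *Suppose that a stage starts with index set $\Lambda$ and error $\Delta>0$. Suppose also that some $h=\sum_ic_i\phi_i$ satisfies*

$$\operatorname{dist}(f-h,V_\Lambda)\le\Delta/4,\qquad\sum_i|c_i|\le R\Delta.$$

*Then the number $\nu$ of iterations in this stage satisfies $\nu\le CR^p$. Conditionally on the run before the stage,*

$$\mathbb E\nu\le C\big(R^p/s+(RL)^{p/(p+1)}\big).$$

*Proof* If $\Gamma\supset\Lambda$ and $\|r_\Gamma\|>\Delta/2$, then $\Delta/2<F_\Gamma(f)\le\Delta/4+F_\Gamma(h)$. Therefore every iteration of the stage satisfies

$$\sum_i|c_i|\,a_t(i)>\Delta/4.\tag{2.4}$$

In particular $\max_ia_t(i)>1/(4R)$, and so $R>1/4$. Each scanned set $\Gamma_t$, together with its maximizing index, is contained in the next scanned set. Lemma 2.1 therefore gives $\nu\le B(4R)^p$.

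We claim that, given the past, an epoch with

$$T\ge T^*:=C\big(R^p/s+(RL)^{p/(p+1)}\big)$$

ends the stage with probability at least $3/4$. For the analysis, let the epoch run to its end even if the error falls to $\Delta/2$. By Lemma 2.1,

$$\sum_{t=1}^T\chi(\Gamma_t)\max_ia_t(i)^p\le B.\tag{2.5}$$

For $1\le t\le T$, let $i_{t,1},\dots,i_{t,s-1}$ be the indices drawn from $w_t$ in iteration $t-1$. Let $\Gamma_{t,l}$ be the set of indices listed before $i_{t,l}$. Then $\Gamma_t=\Gamma_{t,l}$ for an independent uniform $l$. Given everything that precedes it, $i_{t,l}$ has law $w_t$. Hence

$$\mathbb E\sum_{t=1}^T\chi(\Gamma_t)\sum_iw_t(i)a_t(i)^p=\frac1{s-1}\,\mathbb E\sum_{t,l}\chi(\Gamma_{t,l})|F_{\Gamma_{t,l}}(\phi_{i_{t,l}})|^p\le\frac{2B}s,$$

where Lemma 2.1 was applied to the chain $(\Gamma_{t,l})$. Since $p\ge2$, we have $\bar a_t^p\le\sum_iw_t(i)a_t(i)^p$. By Markov's inequality, with probability at least $3/4$,

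$$\sum_{t=1}^T\chi(\Gamma_t)\,\bar a_t^p\le8B/s.\tag{2.6}$$

Assume that (2.6) holds and that the epoch does not end the stage. Then $\chi(\Gamma_t)=1$ for all $t$, and $\bar a_t>0$ by (2.4). Put $G:=(32B/T)^{1/p}$ and $G_0:=Gs^{-1/p}$. By (2.5) and (2.6), the set

$$I:=\{1\le t\le T:\ \max_ia_t(i)\le G,\ \bar a_t\le G_0\}$$

has at least $T/2$ elements. For each $i$, the inequality $w_{T+1}(i)\le1$ gives

$$\sum_{t\in I}\ln\big(1+\eta a_t(i)^2/G_0^2\big)\le\sum_{t=1}^T\ln\big(1+\eta a_t(i)^2/\bar a_t^2\big)\le\ln N+T\ln(1+\eta)\le2\ln N.$$

Lemma 2.2 now yields $\sum_{t\in I}a_t(i)\le4TG_0+6pLG$ for every $i$. Summing (2.4) over $t\in I$, we obtain

$$1<R\Big(\frac{32B}T\Big)^{1/p}\Big(32s^{-1/p}+\frac{48pL}T\Big).$$

This is false for $T\ge T^*$ if the constant in $T^*$ is large enough. The claim follows.

Since $RL>1/4$, we may assume $T^*\ge1$. Let $T_0\in[T^*,2T^*)$ be a power of two. An epoch has at most $2T$ iterations, so

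$$\mathbb E\nu\le2T_0+\sum_{j\ge0}4^{-j}\,2^{j+1}T_0=6T_0.\qquad\square$$

### 2.3 Lebesgue-type inequality for RSGA

We shall apply Proposition 2.1 with $h$ equal to the unselected part of a best $n$-term approximant. The Cauchy–Schwarz inequality would give $R^2\le CK$ in each stage. The next lemma gives this bound for the sum over all stages. Dyadic grouping of the small coefficients is also used in [9].

**Lemma 2.3** *Let $z_i$, $i\in S$, be nonzero numbers with $|S|\le n$. Let $\omega_j=2^{-j}\omega_0>0$ for $j\in\mathbb Z$. Call $U\subset S$ $j$-small if $\sum_{i\in U}z_i^2\le\omega_j^2$. Let $A_j$ be the maximum of $\sum_{i\in U}|z_i|$ over the $j$-small sets. Then*

$$\sum_j(A_j/\omega_j)^2\le9n.$$

*Proof* Order $S$ by increasing $|z_i|$. Let $l_j$ be the largest cardinality of a $j$-small set, and let $S_j$ consist of the first $l_j$ elements of $S$. Then $S_j$ is $j$-small, $S_{j+1}\subset S_j$, and $S_j$ is empty for large $j$. The numbers $n_j:=l_j-l_{j+1}$ sum to at most $n$.

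If $U$ is $j$-small, then $U\cup S_j$ is $(j-1)$-small. Hence $|U\setminus S_j|\le n_{j-1}$. Apply the Cauchy–Schwarz inequality on $U\setminus S_j$ and on each set $S_k\setminus S_{k+1}$ with $k\ge j$. This gives

$$A_j/\omega_j\le\sqrt{n_{j-1}}+\sum_{k\ge j}2^{j-k}\sqrt{n_k}.$$

By the triangle inequality, the right-hand side has norm at most $3\sqrt n$ in $\ell_2(\mathbb Z)$. □

*Proof of Theorem 2.1* Assume $f\neq0$, and let $g=\sum_{i\in S}z_i\phi_i$ be a best $n$-term approximant, written with nonzero coefficients. Put

$$\Delta_j:=2^{-j}\|f\|,\qquad\omega_j:=\frac{2\Delta_j}{\sqrt{1-\delta}},\qquad R_j:=\frac{2A_j}{\Delta_j}.$$

These numbers are not random. By Lemma 2.3,

$$\sum_jR_j^2\le144K.\tag{2.7}$$

Let $\tau$ be the first time at which the error is at most $\max\{4\sigma_n(f),\varepsilon\|f\|\}$. Consider a stage that starts before time $\min\{\tau,m\}$, with index set $\Lambda$ and error $\Delta$. Then $\Delta\in(\Delta_j/2,\Delta_j]$ for some $0\le j<k:=\lceil\log_2(1/\varepsilon)\rceil$. Each $j$ occurs for at most one stage.

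Put $h:=\sum_{i\in S\setminus\Lambda}z_i\phi_i$. Then $\operatorname{dist}(f-h,V_\Lambda)\le\sigma_n(f)\le\Delta/4$. Since $|S\cup\Lambda|\le n+ms$, condition (2.2) gives

$$(1-\delta)\sum_{i\in S\setminus\Lambda}z_i^2\le\|g-(f-r_\Lambda)\|^2\le(\sigma_n(f)+\Delta)^2\le4\Delta_j^2.$$

Thus $S\setminus\Lambda$ is $j$-small, and Proposition 2.1 applies with $R=R_j$ and $p=2$. By (2.7) and Hölder's inequality,

$$\mathbb E\min\{\tau,m\}\le C\sum_{j=0}^{k-1}\Big(\frac{R_j^2}s+(R_jL)^{2/3}\Big)\le C\Big(\frac Ks+K^{1/3}(kL)^{2/3}\Big).\tag{2.8}$$

Markov's inequality proves the first assertion.

For the second, take $\varepsilon=0$ and allow all $j\ge0$. The bound $\nu\le CR_j^2$ and (2.7) give $\min\{\tau,m\}\le CK$ for every outcome. Hence $\tau<m$ as soon as $m>CK$. □

### 2.4 Convergence rate on sparse class

Let $A_1(\mathcal D):=\{\sum_ic_i\phi_i:\sum_i|c_i|\le1\}$. On this class OGA reaches accuracy $\varepsilon$ in $O(\varepsilon^{-2})$ steps [1]. Its Banach space version, the Chebyshev greedy algorithm, needs $O(\varepsilon^{-p})$ steps [15]. Liu and Temlyakov [3] proved the rate $(ms)^{-1/2}$ for OSGA when the coherence is at most $1/(2s)$; see also [4, 7]. The next theorem has no such restriction.

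**Theorem 2.2** *Let $\mathcal D$ be any dictionary of $N$ atoms in $X$, and let $\operatorname{dist}(f,A_1(\mathcal D))\le\varepsilon/4$, where $\varepsilon>0$. Let $\tau$ be the first $m$ for which RSGA($s$) gives $\|r_m\|\le\varepsilon$. Then*

$$\mathbb E\tau\le C\min\Big\{\varepsilon^{-p},\ \frac{\varepsilon^{-p}}s+\Big(\frac L\varepsilon\Big)^{p/(p+1)}\Big\}.$$

*Proof* For each $j\ge0$, at most one stage starts with error in $(2^j\varepsilon,2^{j+1}\varepsilon]$. Proposition 2.1 applies to it with $h$ a nearest point of $A_1(\mathcal D)$ and $R=2^{-j}/\varepsilon$. Summing each of its two bounds over $j$ completes the proof. □

The exponents in the last term are known from accelerated convex optimization. Up to logarithms, $\varepsilon^{-2/3}$ passes suffice to minimize a maximum of $N$ Lipschitz convex functions in Euclidean space [16, 17] and to solve matrix games [18]. The exponent $p/(p+1)$ occurs for $\ell_p$ ball oracles [19]. Theorem 2.2 attains these exponents by selection and best approximation alone, in every space satisfying (2.1). As we show next, its dependence on $N$ and $s$ is exact.

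## 3 The optimality of the RSGA

A *selection rule* with parameter $s$ chooses at most $s$ indices in each iteration, possibly at random. Let $\Lambda$ be the set chosen in the previous iterations. The rule may use the numbers

$$\|x\|,\quad F_x(\phi_1),\dots,F_x(\phi_N)\qquad\text{for all }x=c_0f+\sum_{i\in\Lambda}c_i\phi_i,\tag{3.1}$$

with unlimited computation. It has no other access to $f$ or $\mathcal D$. Its error is the distance from $f$ to the span of the selected atoms.

In a Hilbert space, (3.1) amounts to knowing $\|f\|$, all $\langle f,\phi_j\rangle$, and the complete Gram rows of the selected atoms. OGA, OSGA, orthogonal least squares and RSGA are all selection rules. Algorithms that read the entire Gram matrix are not covered.

**Theorem 3.1** *Let $0<\delta<1$, $0<\varepsilon\le1/9$, $n\ge1$ and $N\ge\max\{s^2,n^4\}$. For every selection rule there are a dictionary of $N$ atoms in $\ell_2$, satisfying the lower RIP of every order with constant $\delta$, and an $f\in\Sigma_n$ with the following property. The number $\tau$ of iterations needed to reach the error $\varepsilon\|f\|$ satisfies*

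$$\mathbb E\tau\ge c(\delta)\min\Big\{n,\ \frac ns+n^{1/3}\big(L\ln(1/\varepsilon)\big)^{2/3}\Big\}.$$

*For a deterministic rule they can be chosen so that $\tau\ge c(\delta)n$.*

**Theorem 3.2** *Let $1<q\le2$, $0<\varepsilon<1$, $n:=\varepsilon^{-p}$ and $N\ge\max\{s^2,n^4\}$. For every selection rule there are a dictionary of $N$ atoms in $\ell_q$ and an $f\in A_1(\mathcal D)$ with the following property. The number $\tau$ of iterations needed to reach the error $\varepsilon$ satisfies*

$$\mathbb E\tau\ge c(q)\min\Big\{n,\ \frac ns+\Big(\frac L\varepsilon\Big)^{p/(p+1)}\Big\}.$$

*For a deterministic rule they can be chosen so that $\tau\ge c(q)n$.*

These bounds match Theorem 2.1 and (2.8) for each fixed $\delta$, and they match Theorem 2.2. We do not claim that the dependence on $\delta$ is optimal.

The dictionaries for randomized rules start from the classical tridiagonal chain used in lower bounds for gradient methods [20, Sect. 2.1]. We replicate its links and hide each of them among geometrically growing numbers of shorter links.

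### 3.1 Preliminary

The unit vector basis with $f=\phi_1$ gives $\tau\ge1$. So we may assume that the quantity by which we bound $\tau$ exceeds any fixed constant.

The same basis gives the terms $n/s$. For Theorem 3.1, take $f$ to be the sum of $n$ atoms. For Theorem 3.2, let $M$ be the largest integer below $2^{-p}n$, and take the average of $M$ atoms. While at most $M/2$ atoms are selected, its error is at least

$$(M/2)^{1/q}/M\ge M^{-1/p}/2>\varepsilon.\tag{3.2}$$

For randomized rules it remains to prove $\mathbb E\tau\ge cQ$, where, respectively,

$$Q:=\min\{n,\ n^{1/3}(L\ln(1/\varepsilon))^{2/3}\}\qquad\text{or}\qquad Q:=\min\{n,\ (L/\varepsilon)^{p/(p+1)}\}.$$

Let $c_1>0$ be a sufficiently small constant, depending only on $\delta$ or $q$. Put

$$m:=\lfloor c_1Q\rfloor\ge1,\qquad\ell:=\min\{m,\lfloor L/2\rfloor\}.\tag{3.3}$$

Since $L\ge2$, we have $\ell\ge1$ and $s^\ell\le\sqrt N$. Moreover, either $\ell=m$ or $\ell\ge L/4$.

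Given positive integers $D$ and $u$, form the multiset of *labels*

$$(b,d),\qquad0\le b<D,\quad b<d\le b+\ell,$$

in which $(b,d)$ has multiplicity $us^{\ell-(d-b)}$. Call a label *long* if $d=b+\ell$, and *short* otherwise. There are $N_1\le2Dus^{\ell-1}$ labels. Add $N-N_1$ *blanks*, and assign these objects to the indices $1,\dots,N$ uniformly at random.

The *view at level $\theta$* shows the following for each index:

- its label, if $d\le\theta$;
- only $b$, if $b\le\theta<d$;
- nothing, if $b>\theta$ or the index is blank.

Call a set of indices *$\theta$-confined* if each of its elements is blank or has $d\le\theta$.

**Lemma 3.1** *Suppose that $16mDu\le n^2$ and that each assignment determines a pair $(\mathcal D,f)$. Assume the following.*

*(P) If $2\ell\le\theta\le11m$ and $\Lambda$ is $\theta$-confined, then the data (3.1) are determined by $\Lambda$ and the view at level $\theta$.*

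*Then, for every selection rule, the set selected in the first $m$ iterations is $11m$-confined with probability at least $1/2$.*

*Proof* The hypotheses give $8msN_1\le16mDus^\ell\le n^2\sqrt N\le N$. Fix the random choices of the rule, and reveal the view at level $\theta_0:=2\ell$.

Call it an *accident* if iteration $t+1$ selects a labelled index with $b>\theta_t$. Let $\theta_{t+1}$ be the maximum of $\theta_t$ and of the values $d$ of the selected indices with $b\le\theta_t$. If there is an accident, or if $\theta_{t+1}>11m$, stop and keep the level constant from then on. Otherwise reveal the view at level $\theta_{t+1}$ and the blanks just selected.

Before stopping, the selected set is $\theta_t$-confined. By (P), the next selection is determined by what has been revealed. Conditionally on this, the assignment is uniform among those with the current view and the known blanks.

An unselected index for which the view shows nothing is therefore labelled with probability at most $N_1/(N-ms)\le1/(7ms)$. Hence the probability of an accident is at most $1/7$.

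Next consider an index with $b\le\theta_t<d$, and put $k:=b+\ell-\theta_t$. By the choice of multiplicities, the conditional probability that $d>\theta_t+j$ is

$$\frac{\max\{s^{k-j}-1,\,0\}}{s^k-1}\le s^{-j}.$$

A union bound over the selected indices gives

$$\mathbb E(\theta_{t+1}-\theta_t)\le1+\sum_{j\ge1}s^{1-j}\le3.$$

Since $\theta_0\le2m$, Markov's inequality gives $\mathbb P(\theta_m>11m)\le1/3$. Finally, $1/7+1/3<1/2$. □

In the next two subsections we construct pairs $(\mathcal D,f)$ satisfying (P) for which no $11m$-confined set gives the required accuracy. Lemma 3.1 then yields $\mathbb E\tau\ge(m+1)/2\ge c_1Q/2$ on average over the assignments, and hence for one of them.

### 3.2 Randomized rules under the lower RIP

Put

$$j_0:=\lceil11m/\ell\rceil,\qquad M:=3j_0,\qquad D:=M\ell\le36m,\qquad u:=\lfloor n/(36m)\rfloor.$$

Then $Du\le n$. If $c_1$ is small, we also have $16mDu\le n^2$ and $u\ge n/(72m)\ge9/\delta$.

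Let $\alpha:=\sqrt\delta/3$, and define $\mu>0$ by

$$2\cosh\mu=2+\frac{1-2\alpha^2}{\alpha^2u}.\tag{3.4}$$

Then $\mu^2\le2\cosh\mu-2\le9/(\delta u)\le1$. Put $y_j:=\sinh(\mu(M-j))$ for $0\le j\le M$, and

$$v_j:=y_{j-1}-y_j=2\sinh(\mu/2)\cosh\big(\mu(M-j+\tfrac12)\big),\qquad1\le j\le M.$$

Note that $1\le v_j/v_{j+1}\le\exp\mu$. We call $[b]:=\lfloor b/\ell\rfloor$ the block of $b$.

**The dictionary.** Let the vectors $e_b$ with $b\ge\ell$ and $e_1',\dots,e_N'$ be orthonormal. Put $e_b:=0$ for $b<\ell$. A blank index receives the atom $e_i'$. An index with label $(b,d)$ receives

$$\phi_i:=\alpha(e_b-\beta_{bd}e_d)+\zeta_{bd}e_i'.$$

Here $\beta_{bd}:=v_{[b]}/v_{[d]}$ if the label is short and $b\ge\ell$, and $\beta_{bd}:=1$ otherwise. The number $\zeta_{bd}>0$ normalizes the atom.

Since $1+\beta_{bd}^2<9$, we have $\zeta_{bd}^2\ge1-\delta$. The coordinates $e_i'$ therefore give the lower RIP of every order.

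**The target.** Let $f$ be the sum of the long atoms, where the atom with label $(b,b+\ell)$ has coefficient $y_{[b]}/u$. There are $Du$ such atoms, so $f\in\Sigma_n$. For $\ell\le b<D+\ell$ we have

$$\langle f,e_b\rangle=-\alpha v_{[b]}.$$

**Verification of (P).** By the choice of $\beta_{bd}$, the target is orthogonal to every short atom with $b\ge\ell$. For a long atom with $[b]=j\ge1$, equation (3.4) gives

$$\langle f,\phi_i\rangle=\alpha^2(2y_j-y_{j-1}-y_{j+1})+(1-2\alpha^2)y_j/u=0.$$

The target is also orthogonal to the blank atoms. All remaining atoms have $d<2\ell$, so their labels, and hence their correlations with $f$, are visible. The norm $\|f\|$ does not depend on the assignment.

Finally, the view at level $\theta$ determines the coordinates of every atom along $e_\ell,\dots,e_\theta$. It therefore determines the Gram rows of a $\theta$-confined set. This proves (P).

**The error.** Put $\zeta_0^2:=1-\alpha^2$ and $\zeta_j^2:=1-2\alpha^2$ for $j\ge1$. Then

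$$\|f\|^2=\sum_{j=0}^{M-1}W_j,\qquad W_j:=\ell\big(\zeta_j^2y_j^2/u+\alpha^2v_{j+1}^2\big).$$

The term $W_j$ collects the coordinates $e_i'$ of the long atoms with $[b]=j$, together with the coordinates $e_b$ in block $j+1$. For $j\ge j_0$, all atoms of an $11m$-confined set $\Lambda$ vanish on these coordinates. Hence

$$\|r_\Lambda\|^2\ge\sum_{j\ge j_0}W_j.$$

Put $t:=\mu j_0$. For $x\ge t$ we have

$$\sinh(x+t)/\sinh x=\cosh t+\coth x\,\sinh t\le2\cosh t.$$

Thus, for $j<j_0$,

$$y_j\le2\exp(t)\,y_{j+j_0},\qquad v_{j+1}\le\exp(t)\,v_{j+1+j_0}.$$

Since $\zeta_0^2/\zeta_1^2\le8/7$, it follows that $W_j\le5\exp(2t)W_{j+j_0}$ for $j<j_0$. Therefore

$$\|r_\Lambda\|>\tfrac13\exp(-t)\|f\|,\qquad t\le\frac3{\sqrt{\delta u}}\cdot\frac{12m}\ell\le\frac{306}{\sqrt\delta}\cdot\frac{m^{3/2}}{\ell\sqrt n}.\tag{3.5}$$

By (3.3), the last fraction is at most $\sqrt{c_1}$ if $\ell=m$, and at most $4c_1^{3/2}\ln(1/\varepsilon)$ otherwise. For small $c_1$ we obtain $t\le\frac12\ln(1/\varepsilon)$. Then (3.5) gives

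$$\|r_\Lambda\|>\tfrac13\sqrt\varepsilon\,\|f\|\ge\varepsilon\|f\|.$$

This proves the first assertion of Theorem 3.1. □

### 3.3 Randomized rules on sparse class

Let $u:=2$, and let $D$ be a multiple of $\ell$ with $11m<D\le12m$. For small $c_1$ we have $16mDu\le n^2$. Let $e_0,e_1,\dots$ and $e_1',\dots,e_N'$ now be distinct coordinate vectors of $\ell_q$.

A blank index receives $e_i'$, and the label $(b,d)$ receives $2^{-1/q}(e_b-e_d)$. There is one exception: of the two indices labelled $(D-\ell,D)$, the larger receives $2^{-1/q}(e_{D-\ell}+e_D)$.

The average of these two atoms is $2^{-1/q}e_{D-\ell}$. Telescoping along $0,\ell,\dots,D-\ell$ represents $e_0$ with coefficients whose absolute values sum to $2^{1/q}D/\ell\le24m/\ell$. Thus

$$f:=\frac\ell{24m}\,e_0\in A_1(\mathcal D).$$

Let $\Lambda$ be $\theta$-confined with $\theta\le11m$. Each $x$ in (3.1) is supported on $e_0,\dots,e_\theta$ and on the coordinates of the selected blanks. In $\ell_q$, the functional $F_x$ has the same support as $x$. The restrictions of all atoms to these coordinates are determined by $\Lambda$ and the view. Hence (P) holds.

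The sum of the coordinates $0,\dots,11m$ is a functional of norm at most $(12m)^{1/p}$. It vanishes on every atom of an $11m$-confined set $\Lambda$. Therefore

$$\|r_\Lambda\|\ge\frac\ell{24m}(12m)^{-1/p}\ge\frac\ell{84\,m^{1+1/p}}.$$

By (3.3), this is at least $c_1^{-1/p}\varepsilon/84$ if $\ell=m$, and at least $c_1^{-1-1/p}\varepsilon/336$ otherwise. Both quantities exceed $\varepsilon$ for small $c_1$. This proves the first assertion of Theorem 3.2. □

### 3.4 Deterministic rules

Let $M,u$ be positive integers with $Mu\le n$. We divide the indices into $M$ groups, each consisting of $u$ *principal* indices and some *decoys*. The division is built while the rule runs.

In iteration $t\le M/2$, all selected indices that are still unassigned become decoys of group $t$. Then $u$ further unassigned indices become its principal indices. After $\lfloor M/2\rfloor$ iterations, the remaining indices are distributed among the remaining groups. There are enough indices because $N\ge ns\ge Ms/2+Mu$.

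This procedure is consistent if the data (3.1) never depend on assignments not yet made. In that case at least half of the groups are untouched after $\lfloor M/2\rfloor$ iterations.

For Theorem 3.1, take $u:=\lceil4/\delta\rceil$ and $M:=\lfloor n/u\rfloor$. With orthonormal vectors $e_t$ and $e_i'$, an index $i$ in group $t$ receives

$$\phi_i:=\alpha_ie_t+\sqrt{1-\alpha_i^2}\,e_i',\qquad\alpha_i:=\begin{cases}1/\sqrt{u-1}&\text{if }i\text{ is principal},\\[2pt]2\sqrt{u-1}/u&\text{if }i\text{ is a decoy}.\end{cases}$$

Since $\alpha_i^2\le4/u\le\delta$, the lower RIP holds to every order. Let $f\in\Sigma_n$ be the sum of the principal atoms. A direct calculation gives $\langle f,\phi_i\rangle=2$ for every $i$, and $\|f\|^2=2Mu$. Different groups are orthogonal, so the procedure is consistent. After $\lfloor M/2\rfloor$ iterations the error is at least $\|f\|/\sqrt2$. Hence $\tau\ge M/2\ge c(\delta)n$.

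For Theorem 3.2, take $u:=1$ and $M$ as in (3.2). Give every index of group $t$ the atom $e_t$, and put $f:=M^{-1}\sum_{t=1}^Me_t$. Each $x$ in (3.1) has equal coordinates on all groups not yet formed. Thus $F_x$ takes the same value on all unassigned atoms, and the procedure is consistent. By (3.2), $\tau\ge M/2\ge c(q)n$.

This completes the proofs of Theorems 3.1 and 3.2. □
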